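# Identifiable but Intractable: A Complexity Dichotomy for Causal Discovery in Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive noise models (ANMs) are valued because they identify a unique causal graph and appear to avoid combinatorial search. We determine when the first property implies the second. With Gaussian noise it does not: recovering the causal order of an identifiable ANM is NP-hard under randomized reductions, even from the exact density. On one family of bounded degree, $O(\log d)$ samples determine the graph on $d$ variables, yet every algorithm needs time $2^{\Omega(d)}$ under the randomized exponential time hypothesis. Hardness persists under faithfulness, and testing the additive noise assumption is also NP-hard. In contrast, for smooth noise outside an explicit finite-dimensional family, causal discovery reduces in polynomial time to score estimation. The reduction allows any mixture of linear and nonlinear mechanisms and assumes no sparsity, faithfulness or identifiability gap. Consequently, if $\mathrm{NP}\ne\mathrm{RP}$, a smooth light-tailed noise law admits polynomial-time discovery in sparse identifiable ANMs if and only if it is not Gaussian.

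## 1 Introduction

A causal graph tells us how a system responds to intervention, and it often has to be learned from observations alone. Conditional independences determine the graph only up to Markov equivalence, and optimizing a score over graphs is NP-hard [16, 17].

*Additive noise models* (ANMs) promise to remove both obstacles. They typically identify a unique *directed acyclic graph* (DAG) [3, 4, 6]. They also come with greedy algorithms, such as RESIT [6], SCORE [7], NoGAM [8] and NHTS [1], that build a topological sort in polynomially many steps.

The guarantees for these algorithms are mostly asymptotic, and they rest on sufficient conditions that are stronger than identifiability. Hiremath et al. [1] ask for an extension to the full ANM, with both linear and nonlinear mechanisms, and for sample complexity bounds. Their follow-up [2] poses the question of whether sample-efficient polynomial-time discovery is possible in that generality. It gives an asymptotically consistent method under a condition that excludes certain combinations of mechanisms and noise. The underlying question has remained open: **if the data identify the graph, can it be found efficiently?**

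**Contributions** We show that the answer depends on the noise.

- With Gaussian noise, discovery in identifiable ANMs is NP-hard, even with bounded degree, a constant identifiability margin and access to the exact density (Theorem 3.5). Testing whether a distribution is an ANM is NP-hard, and deciding whether a given ANM is identifiable is coNP-hard (Corollary 3.6).
- The standard assumptions do not remove the obstacle. Learning from samples stays hard for faithful, nonlinear ANMs satisfying the condition of Peters et al. [6], which is the setting of NHTS (Theorem 3.7). Learning from the exact density stays hard under a strong form of faithfulness (Theorem 3.8).
- For non-exceptional smooth noise, we prove an explicit gap between leaves and non-leaves (Lemma 4.3). It turns any $L^2$-accurate score estimator into exact recovery of the DAG, and yields polynomial time and sample bounds (Theorems 4.4 and 4.5).
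- Together these results give a dichotomy: among smooth light-tailed noise laws, the Gaussian is the only hard one (Theorem 5.1).

**Organization** Section 2 gives definitions. Section 3 treats Gaussian noise, and Section 4 treats non-Gaussian noise. Section 5 states the dichotomy and discusses its limits. Proofs are in the appendix.

**Related Work** Our work is related to identifiability theory, to finite-sample guarantees, and to the complexity of structure learning.

Hoyer et al. [4] showed that a reversible bivariate ANM must solve a differential equation, and Zhang and Hyvärinen [5] classified the solutions. Peters et al. [6] derived a multivariate sufficient condition. Our leaf statistic comes from the equation of [4], and our exceptional noise laws are those found in [5]. What is new in Section 4 is the quantitative gap and its consequences. For Gaussian noise and mechanisms that are additive in the parents, Rothenhäusler et al. [9] showed that the possible causal orders are exactly those respecting a fixed set of pairwise constraints. We show that this structure disappears once parents may interact.

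Existing statistical guarantees for nonlinear ANMs use further conditions, such as a likelihood gap [10], equal residual variances [11], or Gaussian noise with curved mechanisms [12]. Recent work orders sparse graphs by local Fisher information [13]. Peeling leaves by derivatives of the log-density is due to Rolland et al. [7], and we borrow their device of examining the last child of a vertex. Related derivative criteria appear in [8, 14, 15].

The classical hardness results [16, 17] concern optimizing a score, with no promise that the data come from an identifiable model. The closest result in spirit is that of Gu et al. [18], who show that finding an invariant predictor across environments is NP-hard. Our first reduction encodes betweenness constraints, whose hardness is due to Opatrny [19].

## 2 Preliminaries

Let $G=(V,E)$ be a DAG on $d$ vertices, with a real variable $x_i$ and a parent set $\mathrm{Pa}(i)$ at each vertex $i$. A *leaf* is a vertex without children. A *topological sort* is an ordering of $V$ in which parents precede children. A law is *faithful* to $G$ if it has no conditional independences beyond those implied by $G$. We write TV for total variation distance and $\|\cdot\|$ for the $L^2$ norm under the data distribution.

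**Definition 2.1 (ANMs).** An ANM on $G$ is a system $x_i=f_i(x_{\mathrm{Pa}(i)})+\varepsilon_i$ with measurable $f_i$ and independent $\varepsilon_i$. An ordering is *valid* for a law $P$ if it is a topological sort of some ANM with law $P$.

In a valid ordering, the conditional laws of each variable given its predecessors are almost surely translates of one law.

**Definition 2.2 (Identifiability).** Consider an ANM on $G$ whose law $P$ has a positive density, and in which no $f_i$ is almost surely a function of fewer variables. It is *identifiable* if every valid ordering is a topological sort of $G$. It is *$\gamma$-identifiable* if $\mathrm{TV}(P,Q)\ge\gamma$ whenever $Q$ is the law of an ANM with a topological sort that is not one of $G$.

The competing ANMs are unrestricted. A valid ordering determines the mechanisms up to constants, so identifiability has its usual meaning: every ANM with law $P$ has a graph containing $G$.

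**Definition 2.3 (Regularity).** Fix a constant $q\ge1$. For $L\ge2$, an ANM is *$L$-regular* if the following hold for all $i$.

1. The noise $\varepsilon_i$ has density $e^{\nu_i}$, and $f_i$ and $\nu_i$ are $C^4$.
2. The function $f_i$, and all derivatives of $f_i$ and $\nu_i$ of orders one to four, are bounded at each argument $y$ by $L(1+|y|)^q$.
3. $\mathbb E e^{|x_i|/L}\le2$.

It has *edge strength* $\beta$ if $\|\partial_jf_i\|\ge\beta$ for every edge $j\to i$.

Algorithms may be randomized, and they read samples to finite precision. The *randomized exponential time hypothesis* (rETH) states that, for some $\zeta>0$, no randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\zeta N})$.

## 3 Gaussian Setting

We construct laws that are easy to evaluate and to sample, and whose valid orderings encode the solutions of a hard problem.

**Modulated Gaussian Laws** Every ordering is valid for a Gaussian vector. We remove orderings in two ways. Nonlinear shifts force one variable to precede another. A covariance that depends on a context variable forbids certain prefixes.

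**Definition 3.1 (Modulated Gaussian Law).** Partition $V$ into blocks. Block $g$ consists of a *context* $z_g$ and a nonempty set $I_g$ of *ordinary* vertices. It carries a positive definite matrix $\Sigma^g(z)$, indexed by $I_g$, that is analytic and $2\pi$-periodic in $z$ and has constant determinant.

Fix a *base* DAG on $V$ with nonzero arc weights $\omega_{pi}$, in which $z_g$ has no parents and has child set $I_g$. Draw the contexts independently from $N(0,1)$. Given them, draw $e_{I_g}\sim N(0,\Sigma^g(z_g))$ independently. For ordinary $i$, set
$$x_i=e_i+m_i(x),\qquad m_i(x)=\sum_{p\to i}\omega_{pi}\sin x_p .$$
A set $S\subseteq V$ is *admissible* if it is closed under base parents and, for each $g$, the principal minor $\det\Sigma^g_{S\cap I_g}(z)$ does not depend on $z$.

The next lemma describes all ANM representations of such a law (proof in Appendix A.1).

**Lemma 3.2 (Valid Orderings).** An ordering is valid for a modulated Gaussian law if and only if all its prefixes are admissible. The corresponding ANM then has Gaussian noise.

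**Switches** Fix a rational $\theta\in(0,1)$. A *switch* is a block with ordinary vertices $a,b,c$ and
$$\Sigma(z)=\begin{pmatrix}1&r&t\\ r&1+r^2&r\\ t&r&1\end{pmatrix},\qquad t=\theta\cos z,\qquad r=\frac{\theta\sin z}{1-\theta\cos z}.$$
The minors of $\{a\},\{c\},\{a,b\},\{b,c\}$ equal $1$, and the determinant is $1-t^2-r^2(1-t)^2=1-\theta^2$. The minors of $\{b\}$ and $\{a,c\}$ vary with $z$. A switch therefore has exactly two possible orders: $a,b,c$, which we call *true*, and $c,b,a$, which we call *false*.

Let $F$ be a CNF formula with two or three literals per clause and at most three occurrences of each variable. The law $P_F$ has one switch for each variable $v$ and one for each occurrence $o$. All base arcs have weight one. Besides the arcs from contexts, there are two kinds.

- *Copy arcs.* For each occurrence $o$ of $v$, add $b_v\to b_o$, $a_o\to a_v$ and $c_o\to c_v$.
- *Clause arcs.* Let $y_o=a_o$ if $o$ is a positive literal, and $y_o=c_o$ otherwise. Order the occurrences of each clause cyclically, and add $y_o\to b_{o'}$ whenever $o'$ follows $o$.

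All these arcs go from vertices of type $b_v,a_o,c_o$ to vertices of type $a_v,c_v,b_o$. The base graph is therefore acyclic, and $P_F$ can be sampled without solving $F$. Lemmas 3.3 and 3.4 relate $P_F$ to $F$ (proofs in Appendices A.2 and A.3).

**Lemma 3.3 (Assignments).** Each satisfying assignment $\sigma$ of $F$ gives an ANM with law $P_F$, on a DAG $G_\sigma$ of in-degree and out-degree at most $9$. This DAG contains $a_v\to b_v$ if $v$ is true and $b_v\to a_v$ otherwise. The valid orderings of $P_F$ are exactly the topological sorts of these DAGs.

**Lemma 3.4 (Margin).** There is $\gamma=\gamma(\theta)>0$ such that any ANM having a topological sort that is not valid for $P_F$ is at TV distance at least $\gamma$ from $P_F$. Moreover, $O(\log d)$ samples determine $P_F$ among all such laws on $d$ variables, with probability $0.99$.

The formula $F=(v\vee v)$ shows why greedy search fails. Its only solution has the edge $a_v\to b_v$, so $a_v$ is not a leaf. Yet $V\setminus\{a_v\}$ is admissible, so regressing $a_v$ on all other variables leaves an exactly independent residual. Removing $a_v$ sets $v$ to false, and the mistake only shows later.

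**Hardness of Topological Sorting** No better search strategy avoids this problem (proofs in Appendix A.4).

**Theorem 3.5.** Fix a rational $\theta\in(0,1)$. There are constants $L,\beta,\gamma>0$ and a class $\mathcal H$ of ANMs with the following properties.

1. Every member is $L$-regular and $\gamma$-identifiable, with edge strength $\beta$, in-degree and out-degree at most $9$, and Gaussian noise with variances in $\{1,1-\theta^2\}$.
2. With unlimited computation, $O(\log d)$ samples suffice to recover the DAG.
3. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm outputs, for every member and with probability $2/3$, an ordering that reverses at most $d/60$ edges. This holds even if it receives both samples and a formula for the density. Under rETH, the task requires time $2^{\Omega(d)}$.

Equal noise variances make discovery tractable [11]. Since $\theta$ is arbitrary, any fixed tolerance in that assumption already allows hard instances.

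**Corollary 3.6.** (a) Given a formula for a density, it is NP-hard to distinguish the law of an ANM from a law that is $\gamma$-far from every ANM. (b) Given the equations of an ANM, it is coNP-hard to decide whether it is identifiable.

Thus, unless $\mathrm P=\mathrm{NP}$, no efficiently checkable condition is both necessary and sufficient for identifiability.

**Hardness under Standard Assumptions** The members of $\mathcal H$ need not be faithful, and some mechanisms are linear in some parents. Neither feature is essential (proofs in Appendices A.5 and A.6).

**Theorem 3.7.** For algorithms that receive only samples, Theorem 3.5 holds with a class whose members are also faithful, are nonlinear in every parent, and satisfy the identifiability condition of Peters et al. [6].

RESIT, SCORE, NoGAM and NHTS run in time polynomial in $d$ and the sample size. Under rETH, each of them therefore needs $2^{\Omega(d)}$ samples on a class that meets its assumptions, although $O(\log d)$ samples determine the graph.

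**Theorem 3.8.** Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm recovers the topological sort of an identifiable, faithful ANM with Gaussian noise from a formula for its density. This holds even if the DAG is known to be complete and the law is at TV distance $\Omega(d^{-2})$ from every law satisfying some relation $x_i\perp\!\!\!\perp x_j\mid x_S$.

## 4 Non-Gaussian Setting

We now show that, for most noise laws, a non-leaf cannot imitate a leaf even approximately.

**Exceptional Noise** The relevant quantity depends on the noise law alone.

**Definition 4.1 (Noise Index).** For a noise $\varepsilon$ with density $e^\nu$, let $A=\nu'$ and
$$\psi=\big(2A'^2-AA'',\;A'',\;AA',\;A'\big).$$
The *index* $\kappa(\nu)$ is the square root of the least eigenvalue of $\mathbb E[\psi(\varepsilon)\psi(\varepsilon)^\top]$.

The index vanishes only on a finite-dimensional family (proof in Appendix B.1).

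**Lemma 4.2 (Exceptional Laws).** Let $\nu\in C^4(\mathbb R)$ with $\psi(\varepsilon)$ square integrable. Then $\kappa(\nu)=0$ if and only if $A'=Q(A)$ for a polynomial $Q$ of degree at most two. If $\mathbb Ee^{s\varepsilon}<\infty$ for all real $s$, this happens if and only if $\varepsilon$ is Gaussian.

**Leaf Gap** Let $\ell$ be the joint log-density, with subscripts denoting partial derivatives. For $i\ne j$, define
$$W_{ji}=\ell_{jj}\,\ell_{jji}-\ell_{jjj}\,\ell_{ji}.$$
Lemma 4.3 shows that this statistic detects every non-leaf (proof in Appendix B.2).

**Lemma 4.3 (Leaf Gap).** Consider a regular ANM with edge strength $\beta$, in which every vertex that has a parent has noise index at least $\kappa$.

1. If $j$ is a leaf, then $W_{ji}\equiv0$ for all $i\ne j$. Moreover, $\|\ell_{ji}\|\ge\kappa\beta$ if $i\in\mathrm{Pa}(j)$, and $\ell_{ji}\equiv0$ otherwise.
2. If $j$ is not a leaf, let $i$ be its last child in a topological sort. With $\sigma^2=\operatorname{Var}\varepsilon_j$ and $M=\|(\partial_jf_i)^4\|$,
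$$\|W_{ji}\|\ \ge\ \kappa\,\min\Big\{\frac{\beta^3}{18\sigma},\ \frac{\beta^6}{4\sigma^2M}\Big\}.$$

The bound has no explicit dependence on $d$ or on the degrees. It needs no curvature of the mechanism, and it is unaffected by cancellations between paths.

**Leaf Elimination by Scores** Algorithm 1 estimates $W_{ji}$ by finite differences of an estimated score. Write $\Delta_jg(x)=(g(x+h\mathbf 1_j)-g(x))/h$, where $\mathbf 1_j$ is the $j$th unit vector. Call a statistic *active* if its absolute value exceeds $w/4$ on more than a $\rho/2$ fraction of a fresh sample. The parameters $h,w,\rho$ are set in Appendix B.3.

> **Algorithm 1. LES: Leaf Elimination by Scores**
>
> **Initialize** $S=V$. While $S$ is nonempty:
>
> **Stage 1: Estimate.** Obtain an estimate $\hat s$ of the score $\nabla\log p_S$ of $x_S$.
>
> **Stage 2: Find a Leaf.** Let $\hat W_{ji}=(\Delta_j\hat s_j)(\Delta_j\Delta_i\hat s_j)-(\Delta_j\Delta_j\hat s_j)(\Delta_i\hat s_j)$. Choose $j\in S$ such that no $\hat W_{ji}$ with $i\in S\setminus\{j\}$ is active.
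>
> **Stage 3: Find Its Parents.** Set $\mathrm{Pa}(j)=\{i\in S\setminus\{j\}:\Delta_i\hat s_j\text{ is active}\}$, and remove $j$ from $S$.
>
> **Return** the parent sets.

Below, "poly" denotes a polynomial in $d,L,1/\beta,1/\kappa$ that depends only on the constants $q$ and $k$. The algorithm is given these bounds. We prove correctness in Appendix B.3 and the complexity bounds in Appendix B.4.

**Theorem 4.4.** Consider an $L$-regular ANM as in Lemma 4.3, with $\kappa>0$. There is $\eta=1/\mathrm{poly}$ such that, if each estimate satisfies $\|\hat s-\nabla\log p_S\|\le\eta$, then Algorithm 1 returns $G$ with probability $1-\alpha$. It uses $d$ score estimates, and $\mathrm{poly}\cdot\log(2/\alpha)$ further samples, evaluations and operations.

The estimates need not be differentiable, or even continuous.

**Theorem 4.5.** In the setting of Theorem 4.4, $G$ can be recovered from samples with probability $1-\alpha$, in time $\mathrm{poly}\cdot\log(2/\alpha)$, in each of the following cases.

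1. The in-degree is at most $k$. The mechanisms and noise laws are otherwise arbitrary and unknown.
2. The degrees are unrestricted, each $\nu_i$ is a polynomial of degree at most $k$, and $f_i=\sum_{|T|\le k}f_{i,T}(x_T)$ with terms obeying the bounds of Definition 2.3.

## 5 Dichotomy

Call a noise law $\mu$ *smooth and light-tailed* if it has a density $e^\nu$ with $\nu\in C^4(\mathbb R)$, these derivatives of $\nu$ grow at most polynomially, and its moment generating function is finite everywhere.

Let $\mathcal C(\mu;k,L,\beta,\gamma)$ be the class of $L$-regular, $\gamma$-identifiable ANMs with in-degree at most $k$ and edge strength $\beta$, in which each noise is a draw from $\mu$ multiplied by a constant in $[1/2,1]$. Call $\mu$ *tractable* if, for all fixed $k,L,\beta,\gamma$, some algorithm recovers the DAG of every member from samples, with probability $2/3$, in time polynomial in $d$.

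**Theorem 5.1.** Suppose $\mathrm{NP}\ne\mathrm{RP}$. A smooth light-tailed noise law is tractable if and only if it is not Gaussian.

*Proof.* If $\mu$ is not Gaussian, its index is positive by Lemma 4.2. Scaling the noise by $s\le1$ multiplies the coordinates of $\psi$ by $s^{-4},s^{-3},s^{-3},s^{-2}$, which cannot decrease the index. So Theorem 4.5 applies. If $\mu$ is Gaussian, apply Theorem 3.5 with $\theta=3/5$, rescale all variables, and absorb the noise means into the mechanisms. ∎

**Discussion** In linear models, Gaussian noise obstructs identification [3]. In general ANMs it also obstructs computation, even after the graph is identified.

Our lower bounds are worst-case. The hard models are linear given their contexts, or very close to such models, and we claim nothing about random instances. The upper bounds have large exponents, and we have not evaluated Algorithm 1 empirically. Two kinds of noise remain open: the exceptional laws with an exponential tail, such as the logistic and Gumbel laws, and non-smooth laws, such as the uniform and Laplace laws.

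# Appendix

## A Proofs for the Gaussian Setting

For joint laws $P,Q$ of a pair $(w,y)$, the triangle inequality through the law $P(dw)Q(dy\mid w)$ gives
$$\mathbb E_{w\sim P}\,\mathrm{TV}\big(P(\cdot\mid w),Q(\cdot\mid w)\big)\le2\,\mathrm{TV}(P,Q).\tag{1}$$

### A.1 Proof of Lemma 3.2

Let $S$ be admissible. Since $S$ is closed under base parents, $x_S$ is the image of its contexts and its variables $e_i$ under a triangular map with unit Jacobian. The minors are constant, so
$$\log p_S(x_S)=-\tfrac12\sum_{z_g\in S}z_g^2-\tfrac12e^\top Ke+\text{const}.\tag{2}$$
Here $e=x-m(x)$ on the ordinary vertices of $S$, and $K$ is block diagonal with blocks $\Sigma^g_{S\cap I_g}(z_g)^{-1}$.

We first show sufficiency. Suppose all prefixes are admissible, and divide consecutive densities (2). Each context is standard normal and independent of its predecessors. For an ordinary vertex $j$, let $T$ be the earlier ordinary vertices of its block. Given its predecessors, $x_j$ is Gaussian with mean
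$$f_j=m_j+\Sigma_{j,T}\Sigma_T^{-1}(x_T-m_T)\tag{3}$$
and constant variance $\det\Sigma_{T\cup\{j\}}/\det\Sigma_T$. This is an ANM with Gaussian noise.

We now show necessity. The set $V$ is admissible, so the longest inadmissible prefix of an ordering, if there is one, has the form $S\setminus\{j\}$ with $S$ an admissible prefix. It suffices to prove the following.

**Claim.** If $S$ is admissible and $S\setminus\{j\}$ is not, then the conditional densities of $x_j$ given $w=x_{S\setminus\{j\}}$ are not almost surely translates of one density.

Suppose they are. By (2), they have Gaussian tails locally uniformly in $w$. Their means $\mu(w)$ and their centered versions are therefore continuous in $w$, so they are translates for all $w$. Write $\ell_w(y)=\log p_S(y,w)$. Then for all $w,w'$,
$$\ell_{w'}(y+\tau)-\ell_w(y)\ \text{ is constant in }y,\qquad\text{where }\tau=\mu(w')-\mu(w).\tag{4}$$
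Note that adding a multiple of $2\pi$ to a coordinate changes none of the functions $m_i$.

*Case 1: $j$ is a context $z_g$.* Then $T=S\cap I_g$ is nonempty. The function $\ell_w(y)+y^2/2$ is bounded, so (4) forces $\tau=0$. Replacing $x_T$ by $x_T+2\pi N$, with $N\in\mathbb Z^T$, changes $\ell_w$ by
$$-2\pi^2N^\top K_T(y)N-2\pi N^\top K_T(y)e_T(y).$$
This must be constant in $y$ for every $N$. Comparing $N$ with $-N$ shows that $K_T$ and $K_Te_T$ are both constant, and hence so is $e_T$. But $e_i(y)=\text{const}-\omega_{ji}\sin y$ with $\omega_{ji}\ne0$, a contradiction.

*Case 2: $j$ is ordinary and has no base child in $S$.* Let $T=S\cap I_g$ for the block $g$ of $j$. The set $S\setminus\{j\}$ is closed under base parents, so $\det\Sigma_{T\setminus\{j\}}(z_g)$ is not constant. The conditional law is Gaussian with variance $\det\Sigma_T/\det\Sigma_{T\setminus\{j\}}$. This varies with $z_g$, a contradiction.

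*Case 3: $j$ is ordinary and has a base child in $S$.* Fix the contexts, so that $K$ is fixed. Let $\chi\neq0$ be the vector of weights $\omega_{ji}$ over ordinary $i\in S$, with zeros at non-children. Then $e=u+y\mathbf 1_j-\chi\sin y$, where $u$ does not depend on $y$. Hence
$$\ell_w(y)-\tfrac14\chi^\top K\chi\,\cos2y\ \in\ \operatorname{span}\{1,y,y^2,\sin y,\cos y,y\sin y,y\cos y\}.$$
This span is translation invariant and contains no nonzero combination of $\cos2y$ and $\sin2y$. Since $\chi^\top K\chi>0$, (4) forces $\tau\in\pi\mathbb Z$. By continuity, $\tau=0$ for all $w,w'$ with the given contexts.

Choose $i$ with $\chi_i(K\chi)_i\ne0$; then $i\ne j$. Adding $2\pi$ to $x_i$ changes $\ell_w$ by $-2\pi K_{ij}y+2\pi(K\chi)_i\sin y+\text{const}$. This is not constant, contradicting (4). ∎

### A.2 Proof of Lemma 3.3

Let $\sigma$ assign a truth value to every switch. Let $D_\sigma$ be the base graph together with the path $a\to b\to c$ in each true switch and $c\to b\to a$ in each false one. By Lemma 3.2, the valid orderings are exactly the topological sorts of the graphs $D_\sigma$.

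Suppose $D_\sigma$ is acyclic, and let $o$ be an occurrence of $v$. If $v$ were true and $o$ false, then $b_v\to b_o\to a_o\to a_v\to b_v$ would be a cycle. The opposite mismatch gives the same cycle through $c_o$ and $c_v$. So all occurrences agree with their variables. The arc $b_o\to y_o$ is then present exactly when the literal $o$ is false. A falsified clause would give a cycle $b_o\to y_o\to b_{o'}\to\cdots\to b_o$. Hence $\sigma$ satisfies $F$.

Conversely, let $\sigma$ be a satisfying assignment, copied to the occurrences. List the vertices in six groups:

1. contexts;
2. first vertices of occurrence switches;
3. first vertices of variable switches;
4. middle vertices of variable switches;
5. middle and last vertices of occurrence switches;
6. last vertices of variable switches.

Every arc goes to a later group or stays inside group 5. A cycle inside group 5 must traverse $b_o\to y_o$ for every occurrence in some clause, which is impossible. So $D_\sigma$ is acyclic.

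Put $s=\theta\sin z$. In a true switch, (3) reads
$$f_a=m_a,\qquad f_b=m_b+r(x_a-m_a),\qquad f_c=m_c+(t-rs)(x_a-m_a)+s(x_b-m_b).\tag{5}$$
The noise variances are $1,1,1-\theta^2$. A false switch is symmetric. Let $G_\sigma$ record the variables on which these functions actually depend.

Each such variable is an ancestor in $D_\sigma$. Conversely, each arc of $D_\sigma$ is an edge of $G_\sigma$. For path arcs and context arcs this is visible in (5). For the other arcs it holds because an ordinary vertex has at most one base child in any switch, so nothing cancels. Thus $G_\sigma$ and $D_\sigma$ have the same topological sorts.

A switch has at most six base parents outside it, so in-degrees are at most $6+3$. The vertex $b_v$ has at most $3\cdot2+1$ children, the vertices $a_o,c_o$ have at most $3+2+2$, and all others have at most $3$. ∎

### A.3 Proof of Lemma 3.4

The vectors $(z,e_a,e_b,e_c)$ of different switches are independent and identically distributed. Each variable is one of finitely many functions of at most four of them. Hence, for fixed $n$, only finitely many laws occur as $n$-variable marginals, over all formulas $F$. By (2), for admissible $S$ and $j\in S$, the conditional density of $x_j$ given $x_{S\setminus\{j\}}$ is one of finitely many functions of at most $n_0$ variables, for an absolute constant $n_0$.

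For $S$ and $j$ as in the Claim of A.1, let $w,w'$ be independent draws of $x_{S\setminus\{j\}}$, and put
$$\Delta=\mathbb E\inf_{\tau\in\mathbb R}\mathrm{TV}\big(p(\cdot\mid w),\,p(\cdot+\tau\mid w')\big).$$
The distance is continuous in $\tau$ and tends to $1$ as $|\tau|\to\infty$, so the infimum vanishes only for exact translates. The Claim gives $\Delta>0$. By the previous paragraph, $\Delta$ takes finitely many values. Let $4\gamma$ be the least.

Suppose an ANM with law $Q$ has a topological sort that is not valid for $P_F$. Take $S$ and $j$ from its longest inadmissible prefix. The conditionals $Q(\cdot\mid w)$ are translates of one another. The triangle inequality and (1) give $4\gamma\le\Delta\le4\,\mathrm{TV}(P_F,Q)$.

For the second statement, each marginal on at most $2n_0$ variables belongs to a fixed finite list. It can therefore be identified from $n$ samples with error probability $e^{-\Omega(n)}$. By a union bound, $O(\log d)$ samples identify all these marginals. Two laws of our family that share them have the same conditional law of each variable given all others. The ratio of their densities then depends on no coordinate, so the laws are equal. ∎

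### A.4 Proofs of Theorem 3.5 and Corollary 3.6

Let $\mathcal H$ consist of the ANMs (5) for formulas with exactly one satisfying assignment. Regularity holds with $q=1$, since each variable is a bounded shift of a conditionally centered Gaussian of bounded variance. The edge strengths are positive and take finitely many values, by A.3. The rest of parts 1 and 2 follows from Lemmas 3.3 and 3.4.

For part 3, let $F_0$ be a 3-CNF formula with a unique solution. Duplicate the literal of each unit clause, and let $n$ be the resulting number of occurrences. Fix a variable $v^*$. Replace every occurrence by a fresh copy of its variable, and create $n$ further copies of $v^*$. Link the copies of each variable by a cycle of implications.

The resulting formula $F$ has the required form and a unique solution. It has $2n$ variables and $5n$ occurrences, so $d=28n$. We can write down the density of $P_F$ and sample it, to any required precision, without knowing the solution.

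An ordering that reverses at most $d/60<n/2$ edges orders $a_v,b_v$ correctly for most of the $n$ further copies. A majority vote then reveals $v^*$. Repeating this for all variables, and amplifying the success probability, finds the solution of $F_0$. By Valiant and Vazirani [20], doing so in randomized polynomial time implies $\mathrm{NP}=\mathrm{RP}$.

Suppose instead that, for every $\zeta>0$, the ordering could be found in time $O(2^{\zeta d})$. For each $\epsilon>0$, the sparsification lemma [22] writes a 3-CNF on $N$ variables as a disjunction of at most $2^{\epsilon N}$ 3-CNFs on the same variables, each with $O_\epsilon(N)$ clauses, in time $2^{\epsilon N}N^{O(1)}$. If the original has at most one solution, so does each of these. Running the procedure on each, and checking its output, solves Unique 3-SAT in time $O(2^{3\epsilon N})$. By [21], such algorithms for every $\epsilon$ give such algorithms for 3-SAT, contradicting rETH.

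For Corollary 3.6(a), apply the same transformation to any 3-CNF. If it is satisfiable, $P_F$ is the law of an ANM. Otherwise no ordering is valid, and Lemma 3.4 applies.

For (b), start from any CNF. Add a new variable $y$ to every clause, and add the clauses $\neg y\vee v$ for all old variables $v$. The all-true assignment is a solution, and it is the only one exactly when the original formula is unsatisfiable. Convert to 3-CNF by introducing variables for subclauses, and then to the required form as above. Both steps preserve the number of solutions. Output the ANM (5) of the known solution. By Lemma 3.3, it is identifiable exactly when there is no other solution. ∎

### A.5 Proof of Theorem 3.7

Fix a member of $\mathcal H$, with DAG $G$ and mechanisms $f_i$. There is a faithful linear Gaussian model on $G$ [23, Theorem 3.2]. After rescaling its variables, it has the same noise variances as our model. Let $g_i$ be its mechanisms, and define
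$$f_i^\tau=(1-\tau)f_i+\tau g_i+\tau(1-\tau)\sum_{j\in\mathrm{Pa}(i)}\sin x_j .$$
Let $p^\tau$ be the resulting density. Constants in the next paragraph may depend on the model.

*Faithfulness.* The mechanisms grow at most linearly. For real $\tau_0$, induction along a topological sort gives $|x|\le C(1+|x-f^{\tau_0}(x)|)$. For complex $\tau$ near $\tau_0$, we have $|f^\tau(x)-f^{\tau_0}(x)|\le C|\tau-\tau_0|(1+|x|)$. Hence $|p^\tau(x)|\le C'e^{-|x|^2/C'}$ on a complex neighborhood of $\tau_0$. Every marginal density is therefore analytic in $\tau$ and continuous in $x$.

A relation $x_A\perp\!\!\!\perp x_B\mid x_S$ is the identity $p_{A\cup B\cup S}\,p_S=p_{A\cup S}\,p_{B\cup S}$. If $G$ does not imply it, it fails at some point $x$ when $\tau=1$. It then fails at that point for all but countably many $\tau$. There are finitely many relations, so $p^\tau$ is faithful for all but countably many $\tau$.

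*Nonlinearity.* For $j\in\mathrm{Pa}(i)$, we have $\partial_j^2f_i^\tau=(1-\tau)(\partial_j^2f_i-\tau\sin x_j)$. This vanishes identically for at most one $\tau\in(0,1)$.

*The condition of Peters et al.* This condition concerns each edge $j\to i$ and each conditioning set of non-descendants of $i$ that contains the other parents and excludes $i,j$. For some value of that set, the induced bivariate model must violate the differential equation of [4]. That equation says that the right side of (8) below vanishes wherever $\phi A'\ne0$. Here $\phi=\partial_jf_i^\tau$, and $\xi$ is the conditional log-density of $x_j$.

For Gaussian noise, $\psi_1,\psi_2,\psi_4$ are constant and $\psi_3$ is not. The equation thus forces $\phi'^2=\phi\phi''$ wherever $\phi\ne0$. By analyticity, $\phi=Ce^{\lambda x_j}$. Since $\phi$ is bounded in $x_j$, it must be constant. Any value at which $f_i^\tau$ is nonlinear in $x_j$ therefore violates the equation.

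*Conclusion.* Choose $\tau>0$ outside the countable exceptional set. By dominated convergence, we can take it so small that the new model is $2L$-regular, has edge strength $\beta/2$, and is within TV distance $\min(\gamma/2,4^{-d})$ of the original. It is $\gamma/2$-identifiable, with the same DAG. For an algorithm using at most $2^d$ samples, the probability of any output event changes by at most $2^{-d}$. Parts 2 and 3 of Theorem 3.5 follow, because A.4 only needs a success probability bounded away from $1/2$. ∎

### A.6 Proof of Theorem 3.8

**Source problem.** We use systems of constraints on $n\ge3$ Boolean variables. Each constraint says that exactly one literal in a set $A$ is true, where $1\le|A|\le4$.

Such systems encode circuits of AND and NOT gates without changing the number of solutions. For a gate with input literals $\lambda,\lambda'$, introduce four variables and the constraints
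$$\{p_{11},p_{10},p_{01},p_{00}\},\qquad\{p_{11},p_{10},\neg\lambda\},\qquad\{p_{11},p_{01},\neg\lambda'\}.$$
These determine the new variables and force $p_{11}=\lambda\wedge\lambda'$. A singleton constraint fixes the output. By [20], it suffices to encode systems with a unique solution.

**Construction.** Let $H\sim N(0,1)$ be an auxiliary variable, and let $\delta=d^{-C}$ for a large absolute constant $C$. For each of the $2n$ literals $\lambda$, define a *token* $u_\lambda=H+N(0,1)$. A *probe* of a set $A$ of tokens is a variable $H+\delta\sum_{\lambda\in A}u_\lambda+N(0,1)$. All these Gaussian terms are independent.

A *check* $(h,A,h')$ is a probe of $A$ followed by a probe of $\emptyset$. A set $J$ of tokens *passes* it if $|J|=h$ and $|J\cap A|=h'$. A *round* $R(h,A,h')$ consists of this check, then one probe of every other token set of size $|A|$, then the check $(h,\emptyset,0)$. Arrange the probes in one sequence, formed by the following rounds:

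1. $R(0,\emptyset,0)$;
2. $R(v,\{v,\neg v\},1)$ for $v=1,\dots,n$;
3. $R(n,A,1)$ for each constraint $A$;
4. $R(n+v,\{v,\neg v\},2)$ for $v=1,\dots,n$.

The vertices are the tokens, the probes and one context $z$. Their number $d$ is polynomial in the size of the system.

Fix a check with set $A$, preceded by $N$ probes. Let $C(J)$ be the conditional covariance matrix of its two probes, given $u_J$ and the earlier probes. The multiset of sets probed earlier is invariant under permutations of the tokens. Hence $C(J)$ depends only on $|J|$ and $|J\cap A|$, and
$$C(J)_{22}=1+V_J,\qquad C(J)_{12}=V_J+\delta\,|A\setminus J|\,U_J .$$
Here $V_J$ is the conditional variance of $H$, and $U_J$ is its conditional covariance with a token outside $J$. Both depend only on $|J|$, and both equal $1/(1+|J|+N)$ when $\delta=0$.

At $\delta=0$, the joint covariance of $H$, the tokens and the probes has polynomially bounded norm and inverse. All conditional covariances therefore differ from their values at $\delta=0$ by at most $\delta d^{O(1)}$. In particular,
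$$C(J)_{12}/C(J)_{22}=1/(2+|J|+N)\pm\delta d^{O(1)}.$$
For large $C$ this ratio determines $|J|$. Since $U_J\ne0$, it then determines $|A\setminus J|$. Let $C_*$ be the common value of $C(J)$ on passing sets, which exist because $n\ge3$. We have shown that
$$C(J)\text{ is proportional to }C_*\iff J\text{ passes the check.}\tag{6}$$

Define $e$ from the tokens and probes by multiplying the pair of each check by $C_*^{1/2}\,\mathrm{Rot}(\delta\sin z)\,C_*^{-1/2}$, where Rot is a planar rotation. This matrix has determinant one. Add base arcs of weight $1$ from $z$ to every other vertex, and of weight $\delta$ from each probe to the next. This defines a modulated Gaussian law $P$ with one block and an explicit density.

**Valid orderings.** A nonempty set closed under base parents consists of $z$, a set $J$ of tokens, and an initial segment of the probes. If the segment splits no check, its minor is constant. Otherwise the minor is a positive constant times
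$$v^\top\mathrm{Rot}(\delta\sin z)\;C_*^{-1/2}C(J)C_*^{-1/2}\;\mathrm{Rot}(\delta\sin z)^\top v,$$
where $v$ is the first column of $C_*^{1/2}$. A quadratic form on the plane is constant on an arc of a circle about the origin exactly when it is a multiple of the identity. By (6), the set is admissible exactly when $J$ passes the split check.

By Lemma 3.2, an ordering is thus valid if and only if it starts with $z$, keeps the probes in sequence, and passes each check at every prefix that splits it. The counts $h$ allow no token inside a round. They place exactly one token before each round in which $h$ increases, and none elsewhere. The rounds of type 2 and 4 force the $v$th token to be $v$ or $\neg v$, and the $(n+v)$th to be its negation. The rounds of type 3 say that the first $n$ tokens form a solution. So valid orderings correspond bijectively to solutions.

**Faithfulness.** Let $P_0$ be the law obtained with $\delta=0$. Given $z$, passing from $P_0$ to $P$ changes the covariance of $e$ by $\delta d^{O(1)}$ and each shift by at most $\delta$. Formula (2) bounds the Kullback–Leibler divergence by $\delta d^{O(1)}$. By Pinsker's inequality, $\mathrm{TV}(P,P_0)\le\sqrt\delta\,d^{O(1)}$.

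Under $P_0$, each ordinary variable is $\tilde H=H+\sin z$ plus independent standard noise. For ordinary $i,j\notin S$,
$$\mathbb E\operatorname{Cov}(x_i,x_j\mid x_S)=\mathbb E\operatorname{Var}(\tilde H\mid x_S)\ge\mathbb E\operatorname{Var}(\tilde H\mid x_S,z)\ge1/d .$$
If $z,i\notin S$, then $\mathbb E[\tilde H\mid x_S,z]=(\sin z+\sum_{j\in S}x_j)/(1+|S|)$. Therefore
$$\mathbb E\operatorname{Cov}(\sin z,x_i\mid x_S)=\frac{\mathbb E\operatorname{Var}(\sin z\mid x_S)}{1+|S|}\ge\frac{\mathbb E\operatorname{Var}(\sin z\mid\tilde H)}{d}=\Omega(1/d).$$

In either case, restrict attention to $S$ and the pair in question. Let $g$ be the product of the two conditionally centered variables. Let $P_0^\perp$ be the law that draws $x_S$ and then draws the two members of the pair independently from their conditionals. Then $g$ has mean $\Omega(1/d)$ under $P_0$ and mean zero under $P_0^\perp$. Its second moment is $O(1)$ under both. Cauchy–Schwarz gives $\mathrm{TV}(P_0,P_0^\perp)=\Omega(d^{-2})$.

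If $Q$ satisfies the conditional independence, then (1) gives $\mathrm{TV}(P_0^\perp,Q)\le5\,\mathrm{TV}(P_0,Q)$. Hence $\mathrm{TV}(P_0,Q)=\Omega(d^{-2})$, and for large $C$ the same holds for $P$.

So $P$ has no conditional independences. Any ANM with law $P$ has a complete DAG and is faithful to it. If the system has a unique solution, then $P$ has a unique valid ordering. Its ANM is identifiable, has Gaussian noise, and its topological sort reveals the solution. ∎

## B Proofs for the Non-Gaussian Setting

### B.1 Proof of Lemma 4.2

If $A'=Q(A)$, then $A''=Q'(A)A'$ is a linear combination of $AA'$ and $A'$, so $\kappa=0$. Conversely, if $\kappa=0$, continuity gives a nontrivial identity on $\mathbb R$:
$$(c_2-c_1A)A''+2c_1A'^2+(c_3A+c_4)A'=0.\tag{7}$$
The function $A$ is not constant, since $e^\nu$ is integrable.

If $c_1=0$, integration shows that $c_2A'+c_3A^2/2+c_4A$ is constant. Here $c_2\ne0$, since otherwise $A$ would take finitely many values. This is the required equation.

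Otherwise take $c_1=1$, and put $B=A-c_2$ and $c_5=c_2c_3+c_4$. On each component $I$ of $\{B\ne0\}$, (7) reads $(B'/B^2)'=(c_3B+c_5)B'/B^3$. Thus
$$B'=k_IB^2-c_3B-c_5/2\quad\text{on }I$$
for a constant $k_I$. If $I=\mathbb R$, we are done.

If not, $B$ vanishes at a finite endpoint of $I$. Then $c_5\ne0$, since otherwise uniqueness of solutions would give $B\equiv0$ on $I$. Solutions of an autonomous scalar equation are monotone, so every component is a half-line. At the endpoint $B'=-c_5/2\ne0$, so a second component begins there. At that point $B'''=2k_IB'^2+c_3^2B'$. Continuity of $B'''$ shows that both components have the same $k_I$, which gives the required equation on $\mathbb R$.

Finally, suppose the moment generating function is finite everywhere. Then $A$ is unbounded above and below, since otherwise one tail of $e^\nu$ would dominate an exponential. So $A$ takes every real value. By uniqueness of solutions, $Q$ has no real root. A quadratic $Q$ without real roots forces blow-up in finite time. Hence $Q$ is constant and $\varepsilon$ is Gaussian. Conversely, a Gaussian has constant $A'$. ∎

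### B.2 Proof of Lemma 4.3

For a leaf $j$, we have $\ell_j=A(\varepsilon_j)$, where $A=\nu_j'$. Hence
$$\ell_{jj}=A',\qquad\ell_{jjj}=A'',\qquad\ell_{ji}=-A'\partial_if_j,\qquad\ell_{jji}=-A''\partial_if_j,$$
and $W_{ji}=0$. By independence, $\|\ell_{ji}\|=\|A'\|\,\|\partial_if_j\|$. If $j$ has a parent, then $\|A'\|\ge\kappa$, because $A'$ is a coordinate of $\psi$. This proves part 1.

Now let $i$ be the last child of $j$, and let $\xi$ be the log-density of the predecessors of $i$. Then
$$\ell=\xi+\nu_i(x_i-f_i)+(\text{terms not involving }x_j).$$
Write $\phi=\partial_jf_i$. Primes on $\phi$ and $\xi$ denote $\partial_j$, while $A=\nu_i'$ and its derivatives are evaluated at $\varepsilon_i$. We have
$$\ell_{ji}=-\phi A',\qquad\ell_{jj}=\xi''-\phi'A+\phi^2A',$$
$$\ell_{jji}=-\phi'A'+\phi^2A'',\qquad\ell_{jjj}=\xi'''-\phi''A+3\phi\phi'A'-\phi^3A''.$$
Substituting gives
$$W_{ji}=\phi^2\phi'\,\psi_1+\phi^2\xi''\,\psi_2+(\phi'^2-\phi\phi'')\,\psi_3+(\phi\xi'''-\phi'\xi'')\,\psi_4.\tag{8}$$
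The four coefficients are functions of the predecessors of $i$, so they are independent of $\varepsilon_i$. By the definition of the index,
$$\|W_{ji}\|\ge\kappa D,\qquad\text{where }D^2=\|\phi^2\phi'\|^2+\|\phi^2\xi''\|^2 .$$

It remains to bound $D$ from below. Integration by parts in $x_j$ gives $\mathbb E[g'+g\xi']=0$. This holds for $C^1$ functions $g$ of the predecessors such that $g$ and $g'$ grow polynomially, because all moments are finite. We apply it twice.

First take $g=\phi^6\xi'$, and put $J=\|\phi^3\xi'\|$. By Cauchy–Schwarz,
$$J^2=-6\,\mathbb E[\phi^5\phi'\xi']-\mathbb E[\phi^6\xi'']\le6DJ+MD .$$
Hence $J\le6D+\sqrt{MD}$.

Next take $g=\bar\varepsilon|\phi|^3$, where $\bar\varepsilon=x_j-f_j-\mathbb E\varepsilon_j$. Since $\bar\varepsilon'=1$,
$$\beta^3\le\mathbb E|\phi|^3=-3\,\mathbb E\big[\bar\varepsilon\,\phi|\phi|\phi'\big]-\mathbb E\big[\bar\varepsilon\,|\phi|^3\xi'\big]\le\sigma(3D+J)\le9\sigma D+\sigma\sqrt{MD}.$$
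One of the last two terms is at least $\beta^3/2$. This proves part 2. ∎

### B.3 Proof of Theorem 4.4

Deleting a leaf leaves an ANM satisfying the same assumptions. It therefore suffices to analyze one iteration, with $\ell=\log p_S$.

**Parameters.** By regularity, there is a function $\Lambda(x)=\mathrm{poly}\cdot(1+|x|)^{O(1)}\ge1$ that bounds all partial derivatives of $\ell$ of orders one to four, at all points within distance $2$ of $x$. It satisfies $\mathbb E\Lambda^8\le\Gamma$ for some $\Gamma=\mathrm{poly}$. The quantities $\sigma$ and $M$ are also at most poly. So both lower bounds of Lemma 4.3 are at least some $w=1/\mathrm{poly}\le1$. Set
$$\rho=\frac{w^4}{32\Gamma},\qquad h=\frac{\rho w}{1600\,\Gamma},\qquad\eta=h^4 .$$

**Signal.** Let $Y$ be one of the statistics $W_{ji}$ or $\ell_{ji}$. Then $|Y|\le2\Lambda^2$, so $\mathbb EY^4\le16\Gamma$. If $\|Y\|\ge w$, the Paley–Zygmund inequality gives
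$$\Pr(|Y|\ge w/2)\ge\frac9{16}\cdot\frac{w^4}{16\Gamma}\ge\rho .$$

**Error.** The estimate $\hat Y$ evaluates $\hat s_j$ at no more than five points $x+t$, each with $|t|_1\le2h$. The laws of $x$ and $x+t$ differ in TV by at most $\frac12|t|_1\max_i\mathbb E|\ell_i|\le h\Gamma$. By Markov's inequality,
$$\Pr\big(|\hat s_j-\ell_j|(x+t)>h^3\big)\le h^2+h\Gamma .$$
So all five errors are at most $h^3$, except with probability $10h\Gamma$.

In that case they contribute at most $4h$ to each difference quotient. The discretization error is at most $2h\Lambda$. Each of the four derivatives is thus estimated within $6h\Lambda$, and $|\hat Y-Y|\le96h\Lambda^2$. Markov's inequality now gives
$$\Pr\big(|\hat Y-Y|\ge w/4\big)\le10h\Gamma+384h\Gamma/w\le\rho/4 .$$

**Decision.** The event $|\hat Y|>w/4$ has probability at most $\rho/4$ if $Y\equiv0$, and at least $3\rho/4$ if $\|Y\|\ge w$. By Hoeffding's inequality, $O(\rho^{-2}\log(2d/\alpha))$ fresh samples classify all such statistics correctly, with probability $1-\alpha/d$. By Lemma 4.3, Stage 2 then accepts exactly the leaves, and Stage 3 returns exactly the parents. A union bound over the $d$ iterations completes the proof. ∎

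### B.4 Proof of Theorem 4.5

We construct the score estimates required by Theorem 4.4, using fresh samples in each iteration. It suffices to estimate each $\ell_j$ to accuracy $\eta'=\eta/\sqrt d$.

In both cases $\ell_j=\sum_{|T|\le r}g_T(x_T)$, where each $g_T$ and its gradient are bounded by $\mathrm{poly}\cdot(1+|x_T|)^{O(1)}$. In case 1 this holds with $r=k+1$. In case 2 it holds with $r=k^2$, by expanding the polynomials $\nu_i(x_i-f_i)$. Their nonconstant coefficients are $O(L)$ by regularity.

Approximate $g_T$ by multilinear interpolation on a grid of mesh $t\le1$ in $[-R,R]^T$, using tensor products of hat functions. Inside the cube, the error is at most $t\cdot\mathrm{poly}\cdot R^{O(1)}$. Outside it, $g_T$ and its interpolant obey the same kind of growth bound, so Markov's inequality bounds their $L^2$ contribution by $\mathrm{poly}/R$. Choose $R=\mathrm{poly}$, and then $t=1/\mathrm{poly}$. Then $\ell_j$ is within $\eta'/2$ of a linear combination of $N=\mathrm{poly}$ known hat functions, with coefficients in $[-B,B]$ for some $B=\mathrm{poly}$.

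Any such combination $g$ is bounded and Lipschitz. Integration by parts gives Hyvärinen's identity [24]:
$$\|g-\ell_j\|^2=\mathbb E[g^2+2\partial_jg]+\|\ell_j\|^2 .$$
The empirical version of the expectation is a convex quadratic function of the $N$ coefficients. Its own coefficients are averages of variables bounded by $2/t$. By Hoeffding's inequality, $\mathrm{poly}\cdot\log(2/\alpha)$ samples make it accurate to $\eta'^2/4$ uniformly on $[-B,B]^N$, with probability $1-\alpha/(2d^2)$.

Minimize it over this box to accuracy $\eta'^2/4$, which takes polynomial time. The result satisfies $\|g-\ell_j\|^2\le\eta'^2$. A union bound over the at most $d^2$ estimates, and Theorem 4.4 with $\alpha/2$, complete the proof. ∎
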